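\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pG}{p_{\rm G}}
\newcommand{\Teb}{\Theta_{\rm eb}}

\title{Oracle estimation and uncertainty quantification for possibly sparse quantiles under unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the \emph{many quantiles + noise} model when the scale, the tails and the dependence of the noise are unknown. We replace the sub-Gaussian penalty of Belitser, Serra and Vegelien by one built from order statistics of the data, and prove an oracle inequality for every signal and every realization of the noise. Its remainder vanishes under a scale-free condition of Hardy type. This covers independent noise with regular tails of any index $a>1$, and Gaussian noise with an arbitrary correlation matrix. For noise classes closed under truncation, a condition of this type is necessary and sufficient for oracle estimation. A leading constant $1+\eps$ costs a factor of exact order $\eps^{-1/(a-1)}$ in the stochastic term. We also construct confidence balls of oracle size and determine, up to a constant factor, the range of the \emph{EBR condition} for which they exist. As a consequence, one estimator attains the minimax rate of each individual regular unimodal noise law.
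\end{abstract}

\section{Introduction}

Results on the `signal+noise' model usually start from a description of the noise. A threshold or a penalty is tailored to that description, and the procedure is then shown to adapt to the unknown structure of the signal. For sparse signals in Gaussian or sub-Gaussian noise this theory is well developed; see \cite{DJ94}, \cite{BM01}, \cite{JS04}, \cite{ABDJ06}, \cite{JZ13}, \cite{BN20}, \cite{CS20}. Here we ask how much of the description is needed.

Let $X=\theta+\xi\in\R^n$ be observed, where $\PP(\xi_i\le0)=\tau$ for a fixed $\tau\in(0,1)$, so that $\theta_i$ is a $\tau$-quantile of $X_i$. Errors are measured by the quantile loss $\rho$; cf.\ \cite{K05}. Belitser, Serra and Vegelien \cite{BSV22} studied this model with the penalty $\pG(k)=k\log^{1/2}(en/k)$. Their Theorem 1 states that a penalized projection estimator satisfies
\begin{equation}\label{bsv}
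\rho(\theta-\hat\theta)\le M\min_{I}\big\{\rho(\theta_{I^c})+\varkappa\,\pG(|I|)\big\}
\end{equation}
with probability $1-O(n^{-m})$, for some $M,m>0$. Here $\theta_{I^c}$ is the part of $\theta$ outside the index set $I$. Their Theorem 2 provides a confidence ball of the same size. Both results need a sub-Gaussian condition (Condition C1 below), whose constants enter the penalty. The condition excludes Laplace and Student noise, and also equicorrelated Gaussian noise.

The first aspect of our study is the \emph{benchmark}. The function $\pG(k)$ serves as a bound for the sum $W_\xi(k)$ of the $k$ largest $|\xi_i|$. We put $W_\xi$ itself in the oracle rate, so the oracle knows the actual size of the noise at every sparsity level. To mimic it, we replace the factor $\log^{1/2}(en/k)$ in the penalty by the $Lk$-th largest of the $|X_i|$, for a fixed integer $L\ge2$.

The second aspect is the \emph{limit of adaptation to the noise}. Data-driven calibration of penalties is an established idea; see \cite{BM07}, \cite{BGH09} and the survey \cite{A19}. The closest work on sparse vectors is by Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT21}. They obtain minimax $\ell_2$-rates for exactly sparse $\theta$ and iid noise of unknown variance, over classes defined by an exponential or polynomial tail bound. The weights of their estimator are computed from that bound, and the guarantee is the worst-case rate of the class. Correlated noise is treated in \cite{KG23} (the equicorrelated Gaussian case) and in \cite{WYT24} (functionals of $\theta$). We seek one procedure that attains the rate of the noise actually present, for all $\theta$, and we determine when such a procedure exists.

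The last aspect is \emph{uncertainty quantification}. Confidence balls cannot combine uniform coverage with adaptive size \cite{L89}. A common remedy is to require coverage only under the \emph{excessive bias restriction} (EBR); see \cite{B17}, \cite{BN20}, \cite{CS20}, \cite{BSV22}. With a known bound on the noise, any value of the EBR parameter can be accommodated. We show that this fails for unknown noise, and find the threshold.

Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{th1} is an oracle inequality with no assumption on the noise. It contains \eqref{bsv}, with leading constant one. It also yields the oracle rate for heavy-tailed and strongly dependent noise of unknown scale and shape.
\item Theorem \ref{th2} characterizes the truncation-closed noise classes that admit oracle estimation. The best possible constant is governed by a Hardy constant of the class, and our procedure attains it.
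\item Theorem \ref{th3} gives confidence balls of oracle size for unknown noise.
\item Theorem \ref{th4} shows that the price of the leading constant in Theorem \ref{th1} and the range of the EBR parameter in Theorem \ref{th3} are of optimal order.
\item Corollary \ref{cor} deduces minimax optimality for individual noise laws.
\end{itemize}

Section \ref{sec2} contains the model, the conditions and the procedure. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}.

\section{Model formulation and preliminaries}\label{sec2}

The observations are
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad \PP_\theta(\xi_i\le0)=\tau,\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
For $x\in\R^n$ let $|x|=\sum_i|x_i|$ and $\rho(x)=\sum_ix_i(\tau-1\{x_i\le0\})$. The same notation is used for scalars. With $\tau_0=\min\{\tau,1-\tau\}$, we have
\[
\tau_0|x|\le\rho(x)\le|x|,\qquad \rho(x+y)\le\rho(x)+\rho(y),\qquad \rho(x)+\rho(-x)=|x|.
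\]
For $I\subseteq[n]$, write $|I|$ for its cardinality and $x_I=(x_i1\{i\in I\})_{i\in[n]}$. Let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute values of the coordinates, put $x_j^*=0$ for $j>n$, and define
\[
W_x(k)=x_1^*+\dots+x_k^*,\qquad W_x(0)=0.
\]
At most $j-1$ of the $|x_i|$ exceed $x_j^*$. Hence
\begin{equation}\label{weyl}
(x+y)^*_{j+l-1}\le x_j^*+y_l^*,\qquad j,l\ge1.
\end{equation}

The assumption made in \cite{BSV22} is the following.

\smallskip\noindent
{\sc Condition C1.} There are $M_\xi,\alpha_\xi,H_\xi>0$ such that, for all $\theta$, $I$ and $M\ge0$,
\[
\PP_\theta\big(\rho(\xi_I)>M_\xi\pG(|I|)+(|I|M)^{1/2}\big)\le H_\xi e^{-\alpha_\xi M}.
\]

Our condition does not prescribe the size of the noise. Fix $a>1$ and $D\ge1$, and put $\beta=1-1/a$ throughout. A \emph{profile} is a function $p$ on the integers $0\le k\le n/4$ such that $p(0)=0$ and $p(k)/k^\beta$ is positive and nondecreasing for $k\ge1$. Introduce the event
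\[
\Omega_p=\big\{W_\xi(k)\le p(k)\le Dk\xi_k^*\ \text{ for all }1\le k\le n/4\big\}.
\]

\smallskip\noindent
{\sc Condition C2.} For some profile $p$, we have $\PP_\theta(\Omega_p)\ge1-\delta$ for all $\theta$.

\smallskip
The profile is \emph{unknown}. Of the quantities in this condition, the procedures use only $a$ and $D$.

\begin{remark}\label{rem_hardy}
The results below hold pointwise on $\Omega_p$, so $p$ may also be random. In this sense, $\Omega_p$ amounts to the Hardy-type inequality $W_\xi(k)\le Dk\xi_k^*$. Indeed, for $\xi\ne0$ and $k\ge2$, this inequality gives the classical self-improvement
\[
W_\xi(k-1)\le\big(1-\tfrac1{Dk}\big)W_\xi(k)\le\big(\tfrac{k-1}k\big)^{1/(2D)}W_\xi(k).
\]
Thus $p=W_\xi$ is a profile with $\beta=1/(2D)$.
\end{remark}

For independent noise, the condition can be checked on the marginals. Let
\[
q(u)=\inf\Big\{y\ge0:\ \sum_{i=1}^n\PP(|\xi_i|>y)\le u\Big\},\qquad u>0.
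\]

\smallskip\noindent
{\sc Condition C3.} The $\xi_i$ are independent, their laws do not depend on $\theta$, and $0<q(u)\le D_0(u'/u)^{1/a}q(u')$ for all $0<u\le u'\le n/2$.

\smallskip
For iid uniform, Gaussian, Laplace and Student $t_\nu$ noise, shifted to satisfy \eqref{model}, $q(u)$ is of order $1$, $\log^{1/2}(en/u)$, $\log(en/u)$ and $(n/u)^{1/\nu}$, respectively. All of these satisfy Condition C3 (the last for $\nu\ge a$), with $D_0$ independent of $n$ and of the scale. So $a$ is only a lower bound on the tail index.

\begin{proposition}\label{prop}
Let $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] For $n\ge n_0(\delta)$, Condition C3 implies Condition C2 with $p(k)\le Ckq(k)$. The constants $C,D$ depend only on $a,D_0,\delta$.
\item[(ii)] Let $\xi_i=\sigma(Z_i-z_\tau)$, where $\sigma>0$, $z_\tau$ is the standard normal $\tau$-quantile, and $Z$ is a centered Gaussian vector with unit variances and arbitrary correlations. Then Condition C2 holds with $a=2$ and $p(k)\le C\sigma\E W_Z(k)\le C'\sigma\pG(k)$. The constants $C,C',D$ depend only on $\tau,\delta$.
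\item[(iii)] If the $Z_i$ in (ii) are independent and $m>0$, then for large $n$ Condition C2 holds with $a=2$, $p=C\sigma\pG$ and $\delta=O(n^{-m})$. The constants $C,D$ depend only on $\tau,m$.
\end{itemize}
\end{proposition}

\begin{remark}
Multiplying $\xi$ and $p$ by the same positive random variable leaves $\Omega_p$ unchanged. So (ii) extends to scale mixtures, such as the multivariate Cauchy law with any correlation structure. In contrast, Condition C1 with constants independent of $n$ already fails when the $Z_i$ have a fixed positive common correlation. To see this, take $I=[n]$ and $M=n$. Then $\rho(\xi)\ge\tau_0|\sum_i\xi_i|$, and $n^{-1}\sum_i\xi_i$ is Gaussian with variance bounded away from zero.
\end{remark}

We now define the procedure. Take $\kappa\ge0$, integers $L\ge2$ and $1\le N\le n$, and a function $v\ge0$ with $v(0)=0$. The \emph{empirical penalty} is
\[
\hat p(k)=\kappa kX^*_{Lk}+v(k)\quad(k\ge1),\qquad \hat p(0)=0.
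\]
With ties broken by a fixed rule, let
\begin{equation}\label{est}
\hat I\in\arg\min_{|I|\le N}\big\{\rho(X_{I^c})+\hat p(|I|)\big\},\qquad \hat k=|\hat I|,\qquad \hat\theta=X_{\hat I}.
\end{equation}
The estimator is computed by sorting the $|X_i|$ and the $\rho(X_i)$. Our main case is $v=0$, where it is scale equivariant. The term $v$ allows a known bound on the noise to be used. In particular, $\kappa=0$, $N=n$ and $v$ proportional to $\pG$ give the estimator of \cite{BSV22}.

The following comparison refines one in \cite{BSV22}. Let $|I|\le N$. By \eqref{est}, $\rho(X_{I\setminus\hat I})-\rho(X_{\hat I\setminus I})\le\hat p(|I|)-\hat p(\hat k)$. Therefore
\begin{align}
\rho(\theta-\hat\theta)
&=\rho(\theta_{I^c})+\rho(\theta_{I\setminus\hat I})-\rho(\theta_{\hat I\setminus I})+\rho(-\xi_{\hat I})\notag\\
&\le\rho(\theta_{I^c})+\hat p(|I|)-\hat p(\hat k)+\rho(-\xi_{I\setminus\hat I})+\rho(\xi_{\hat I\setminus I})+\rho(-\xi_{\hat I})\notag\\
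&=\rho(\theta_{I^c})+\hat p(|I|)-\hat p(\hat k)+\rho(-\xi_I)+|\xi_{\hat I\setminus I}|\notag\\
&\le\rho(\theta_{I^c})+\hat p(|I|)+W_\xi(|I|)+W_\xi(\hat k)-\hat p(\hat k).\label{basic}
\end{align}

Finally, define
\[
\eta=\frac{\kappa}{\tau_0(L-1)},\qquad
\Delta(\xi)=\max_{1\le k\le N}\big(W_\xi(k)-\kappa k\xi^*_{2Lk}-v(k)\big)_+ .
\]
Under Condition C2 we use the tuning
\begin{equation}\label{tuning}
v=0,\qquad \kappa=2D(2L)^{1/a},\qquad 1\le N\le n/(8L).
\end{equation}

\section{Main results}\label{sec3}

We begin with estimation.

\begin{theorem}[Estimation]\label{th1}
For all $\theta,\xi\in\R^n$, the estimator \eqref{est} satisfies
\begin{equation}\label{main}
\rho(\theta-\hat\theta)\le\min_{|I|\le N}\big\{(1+2\eta)\rho(\theta_{I^c})+(\kappa+2)W_\xi(|I|)+v(|I|)\big\}+\Delta(\xi).
\end{equation}
This has the following consequences for every $\theta\in\R^n$.
\begin{itemize}
\item[(i)] Assume Condition C1. Let $m>0$, $A=\tau_0^{-1}\big(M_\xi+\sqrt{(m+2)/\alpha_\xi}\big)$ and $v=A\pG$. With probability at least $1-H_\xi n^{-m}$,
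\[
\rho(\theta-\hat\theta)\le\min_{|I|\le N}\big\{(1+2\eta)\rho(\theta_{I^c})+(\kappa+3)A\pG(|I|)\big\}.
\]
\item[(ii)] Assume Condition C2. Let $\eps\in(0,1]$, and use \eqref{tuning} with $L=\big\lceil\frac12(16D/(\tau_0\eps))^{1/\beta}\big\rceil$. On $\Omega_p$, and hence with probability at least $1-\delta$,
\begin{equation}\label{eps}
\rho(\theta-\hat\theta)\le\min_{|I|\le N}\big\{(1+\eps)\rho(\theta_{I^c})+M_1\eps^{-1/(a-1)}W_\xi(|I|)\big\},
\end{equation}
where $M_1=8D(16D/\tau_0)^{1/(a-1)}$.
\end{itemize}
\end{theorem}

For $\kappa=0$ and $N=n$, part (i) is \eqref{bsv} with constant one in front of the approximation term. In part (ii), neither the scale nor the shape of $W_\xi$ is known to the procedure.

\begin{remark}
When the scale is unknown, a restriction on $|I|$ cannot be avoided. For $\tau=1/2$, the signal $\theta=0$ in iid $\mathrm N(0,1)$ noise produces the same data as an iid $\mathrm N(0,1-\sigma^2)$ signal in iid $\mathrm N(0,\sigma^2)$ noise. The two signals are at distance of order $n$. Their unrestricted oracle rates are both $O(\sigma n)$, and $\sigma$ may be arbitrarily small.
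\end{remark}

Next we show that a Hardy-type inequality is also necessary. Let $\Xi\subseteq(0,\infty)^n$ be a nonempty set of possible noise magnitudes. Call it \emph{truncation-closed} if $(\min\{x_i,y\})_{i\in[n]}\in\Xi$ whenever $x\in\Xi$ and $y>0$. This means that making the tails lighter does not take us out of the class.

Let $\mathcal P(\Xi)$ consist of the laws of $\xi$ that satisfy \eqref{model} and have $(|\xi_i|)_{i\in[n]}\in\Xi$ almost surely. Let $M_N^*(\Xi)$ be the infimum of all $M$ for which some estimator $\tilde\theta$ satisfies
\begin{equation}\label{defM}
\PP_\theta\Big(\rho(\theta-\tilde\theta)\le M\min_{1\le|I|\le N}\big\{\rho(\theta_{I^c})+W_\xi(|I|)\big\}\Big)\ge\frac23
\end{equation}
for all $\theta\in\R^n$ and all laws in $\mathcal P(\Xi)$. Define the \emph{Hardy constant}
\[
H_N(\Xi)=\sup_{x\in\Xi}\ \max_{1\le k\le N}\frac{W_x(k)}{x_1^*+kx_k^*}.
\]

\begin{theorem}[Characterization]\label{th2}
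If $\Xi$ is truncation-closed and $1\le N\le n/4$, then
\[
\frac{\tau_0}2\big(H_N(\Xi)-1\big)\le M_N^*(\Xi)\le\frac9{\tau_0}H_{4N}(\Xi).
\]
The upper bound is attained with probability one by \eqref{est} with $v=0$, $L=2$ and $\kappa=4H_{4N}(\Xi)$. The lower bound remains valid if only laws with independent coordinates are allowed.
\end{theorem}

Thus, for a sequence of such classes $\Xi_n$, oracle estimation with a bounded constant is possible on some range $|I|\le cn$ if and only if $H_{\lfloor cn\rfloor}(\Xi_n)$ is bounded for some $c>0$. In particular, no estimator works for all noise distributions, and a constant such as $D$ must enter.

We turn to uncertainty quantification by balls
\[
B(\tilde\theta,\tilde r)=\{\theta\in\R^n:\rho(\theta-\tilde\theta)\le\tilde r\}.
\]
For a profile $p$ and $\varkappa>0$, define the oracle rate and an oracle structure $I_o=I_o(\theta)$, with $|I_o|\le N$, by
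\[
r(\theta)=\min_{|I|\le N}\big\{\rho(\theta_{I^c})+\varkappa p(|I|)\big\}=\rho(\theta_{I_o^c})+\varkappa p(|I_o|).
\]

\smallskip\noindent
{\sc Condition EBR.} For $t\ge0$, we write $\theta\in\Teb(t)$ if $\rho(\theta_{I_o^c})\le t\,p(|I_o|)$.

\smallskip
This is the condition of \cite{BSV22}, with the unknown profile in place of $\pG$.

\begin{theorem}[Confidence ball]\label{th3}
Assume Condition C2. Let $t\ge0$ and $L=\lfloor t\rfloor+2$. Let $K$ be the least integer with $K\ge L$ and $(2K)^\beta\ge D(1+4t/\tau_0)$. Use \eqref{tuning} with $N\le n/(8K)$, and put $\hat r=\hat p(\hat k)$. Suppose that
\begin{equation}\label{range}
\varkappa\ge16D\tau_0^{-1}(t+2)^{1/a}.
\end{equation}
Then, with some $M_2=M_2(t,a,D,\tau)$ and with $M_3=2+24D/\tau_0$,
\[
\sup_{\theta\in\Teb(t)}\PP_\theta\big(\theta\notin B(\hat\theta,M_2\hat r)\big)\le\delta,\qquad
\sup_{\theta\in\R^n}\PP_\theta\big(\hat r>M_3r(\theta)\big)\le\delta.
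\]
\end{theorem}

Two features distinguish these results from the case of a known noise bound. The stochastic term in \eqref{eps} grows as $\eps\downarrow0$. Also, \eqref{range} limits $t$ to the order $\varkappa^a$, whereas Theorem 2 of \cite{BSV22} allows every $t$. Both features are unavoidable, even for bounded iid noise.

To state this, fix $a>1$, $D\ge12/(\beta\tau_0)$ and $c\in(0,1/4]$, and let $N=\lfloor cn\rfloor$. An \emph{admissible noise} is a compactly supported law $F$ with $F((-\infty,0])=\tau$, together with nonrandom profiles $p=p_n$, such that $\PP(\Omega_p)\to1$ as $n\to\infty$ when the $\xi_i$ are iid with law $F$.

\begin{theorem}[Sharpness]\label{th4}
\
\begin{itemize}
\item[(i)] Let $0\le\eps\le\beta\tau_0/2$ and $0<M<\infty$. Suppose that a sequence of estimators $\tilde\theta$ satisfies, for every admissible noise and all large $n$,
\[
\inf_{\theta\in\R^n}\PP_\theta\Big(\rho(\theta-\tilde\theta)\le\min_{1\le|I|\le N}\big\{(1+\eps)\rho(\theta_{I^c})+Mp(|I|)\big\}\Big)\ge\frac23.
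\]
Then $\eps>0$ and $M\ge\frac{\tau_0}2\big(\frac{\beta\tau_0}{2\eps}\big)^{1/(a-1)}$.
\item[(ii)] Let $1\le\varkappa<\tau_0(\beta t)^{1/a}$ and $0<M<\infty$. No sequence of balls $B(\tilde\theta,\tilde r)$ satisfies, for every admissible noise and all large $n$, both
\begin{gather*}
\inf_{\theta\in\Teb(t)}\PP_\theta\big(\theta\in B(\tilde\theta,\tilde r)\big)\ge\tfrac34,\\
\inf_{\theta\in\R^n}\PP_\theta\big(\tilde r\le M(r(\theta)+p(1))\big)\ge\tfrac34.
\end{gather*}
\end{itemize}
\end{theorem}

The local results have minimax consequences. Let $\ell_0[s]$ be the set of vectors with at most $s$ nonzero coordinates.

\begin{corollary}\label{cor}
Assume Condition C3, and let $\hat\theta$ be as in Theorem \ref{th1}(ii) with $D=4D_0/\beta$. Then, for all $\theta\in\R^n$,
\[
\E_\theta\rho(\theta-\hat\theta)\le\min_{1\le|I|\le N}\big\{(1+\eps)\rho(\theta_{I^c})+C_1\eps^{-1/(a-1)}|I|\,q(|I|)\big\}.
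\]
If, in addition, the $\xi_i$ are iid with a unimodal density and $\eps=1$, then for $1\le s\le N$,
\[
C_2\,sq(s)\le\inf_{\tilde\theta}\sup_{\theta\in\ell_0[s]}\E_\theta\rho(\theta-\tilde\theta)\le\sup_{\theta\in\ell_0[s]}\E_\theta\rho(\theta-\hat\theta)\le C_1\,sq(s).
\]
The estimators $\tilde\theta$ may depend on $s$ and on the noise law. The constants $C_1,C_2>0$ depend only on $a,D_0,\tau$.
\end{corollary}

For example, the same estimator attains the optimal rates $\sigma s$, $\sigma s\log^{1/2}(en/s)$, $\sigma s\log(en/s)$ and $\sigma s(n/s)^{1/\nu}$ under uniform, Gaussian, Laplace and $t_\nu$ noise of unknown scale $\sigma$. Infinite variance is allowed.

\begin{remark}\label{rem_l2}
The method also applies to the squared Euclidean loss used in \cite{CCNT21}. Let $\hat I$ minimize $\|X_{I^c}\|^2+\kappa|I|(X^*_{2|I|})^2$ over $|I|\le N=\lfloor n/16\rfloor$, where $n\ge16$ and the empty set has penalty zero. Assume Condition C3 with $a>2$, and let $\kappa$ be large enough in terms of $a,D_0$. Then
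\[
\E_\theta\|\theta-X_{\hat I}\|^2\le C(\kappa,a,D_0)\min_{1\le|I|\le N}\big\{\|\theta_{I^c}\|^2+|I|\,q(|I|)^2\big\}.
\]
So one estimator gives both the logarithmic and the polynomial rates, for which \cite{CCNT21} uses different weights. The classes of \cite{CCNT21} also contain laws that violate Condition C3, and we make no claim for those.
\end{remark}

\section{Proofs}\label{sec4}

We write $W=W_\xi$.

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $I$ with $s=|I|\le N$, and put $b=\rho(\theta_{I^c})$, so that $|\theta_{I^c}|\le b/\tau_0$. The point is that the signal distorts the empirical penalty by at most $\eta b$.

Suppose that $1\le s\le n/L$. At least $(L-1)s$ of the $Ls$ largest $|X_i|$ have indices outside $I$. Summing over $(L-1)s$ of them gives
\[
(L-1)sX^*_{Ls}\le W((L-1)s)+b/\tau_0\le(L-1)W(s)+b/\tau_0.
\]
Hence
\begin{equation}\label{up}
\hat p(s)\le\kappa W(s)+\eta b+v(s).
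\end{equation}
This is trivially true also for $s=0$ and for $s>n/L$.

For an integer $j>s$, at least $j-s$ of the $j+1$ largest $|\theta_i|$ have indices outside $I$, unless $\theta^*_{j+1}=0$. By \eqref{weyl},
\begin{equation}\label{shift}
\xi^*_{2j}\le X_j^*+\theta^*_{j+1}\le X_j^*+\frac b{\tau_0(j-s)}.
\end{equation}
Taking $j=Lk$, we obtain
\begin{equation}\label{low}
\hat p(k)\ge\kappa k\xi^*_{2Lk}+v(k)-\eta b,\qquad s<k\le N.
\end{equation}
If $\hat k\le s$, then $W(\hat k)-\hat p(\hat k)\le W(s)$. If $\hat k>s$, then $W(\hat k)-\hat p(\hat k)\le\Delta(\xi)+\eta b$ by \eqref{low}. Inserting these bounds and \eqref{up} into \eqref{basic} proves \eqref{main}.

(i) Let $\lambda(k)=k\log(en/k)$. Then $\binom nk\le e^{\lambda(k)}$ and $\lambda(k)\ge\log(en)$ for $k\in[n]$. Apply Condition C1 with $M=(m+2)\lambda(|I|)/\alpha_\xi$ to every nonempty $I$. The union bound gives
\begin{equation}\label{union}
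\PP_\theta\big(W(k)>A\pG(k)\text{ for some }k\in[n]\big)\le H_\xi\sum_{k=1}^ne^{-(m+1)\lambda(k)}\le H_\xi n^{-m}.
\end{equation}
Outside this event, $W\le v$ and $\Delta(\xi)=0$. The claim follows from \eqref{main}.

(ii) Under \eqref{tuning}, for any $L\ge2$ and $1\le k\le N$, we have on $\Omega_p$
\begin{equation}\label{dom}
\kappa k\xi^*_{2Lk}\ge\frac{\kappa\,p(2Lk)}{2LD}\ge\frac{\kappa(2L)^\beta p(k)}{2LD}=2p(k)\ge2W(k).
\end{equation}
So $\Delta(\xi)=0$. Since $L-1\ge L/2$, we also have
\begin{equation}\label{eta}
2\eta\le16D\tau_0^{-1}(2L)^{-\beta}.
\end{equation}
The chosen $L$ satisfies $y\le2L\le2y$, where $y=(16D/(\tau_0\eps))^{1/\beta}$. Therefore $2\eta\le\eps$ and
\[
\kappa+2\le2\kappa\le8Dy^{1/a}=M_1\eps^{-1/(a-1)}.
\]
Now \eqref{eps} follows from \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Put $H=H_{4N}(\Xi)$. The term $k=1$ shows that $H\ge1/2$. Almost surely, for $1\le k\le N$,
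\[
W(k)\le W(4k)\le H\xi_1^*+4Hk\xi^*_{4k}.
\]
With the stated tuning, it follows that $\Delta(\xi)\le H\xi_1^*\le HW(|I|)$ for every nonempty $I$. In \eqref{main}, the resulting coefficients of $\rho(\theta_{I^c})$ and $W(|I|)$ are $1+8H/\tau_0$ and $5H+2$. Both are at most $9H/\tau_0$.

For the lower bound we exchange signal and noise on the largest coordinates. Let $\tilde\theta$ satisfy \eqref{defM}. Fix $x\in\Xi$ and $1\le k\le N$. Put $y=x_k^*$, and let $G$ be the index set of $k$ largest coordinates of $x$. Let $S_i,S_i'$ be independent signs, each equal to $-1$ with probability $\tau$. Define
\[
\theta_i=S_i'y\,1\{i\in G\},\qquad \xi_i=S_ix_i,\qquad \theta'=\xi_G,\qquad \xi'=\theta+\xi_{G^c}.
\]
Then $\theta+\xi=\theta'+\xi'$. Moreover, $\theta$ is independent of $\xi$, and $\theta'$ is independent of $\xi'$. Both noise vectors have independent coordinates. Their laws belong to $\mathcal P(\Xi)$, since $|\xi_i'|=\min\{x_i,y\}$.

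The minimum in \eqref{defM} is at most $ky+x_1^*$ for $(\theta,\xi)$, by taking a singleton. It is at most $ky$ for $(\theta',\xi')$, by taking $I=G$. Apply \eqref{defM} conditionally on each of the two signals. With probability at least $1/3$ both bounds hold, and then
\[
\tau_0\big(W_x(k)-ky\big)\le\tau_0|\theta-\theta'|\le\rho(\theta-\tilde\theta)+\rho(\theta'-\tilde\theta)\le2M(x_1^*+ky).
\]
The two ends are nonrandom. Hence $H_N(\Xi)\le1+2M/\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We work on $\Omega_p$. Take $I=I_o$, $s=|I_o|$ and $b=\rho(\theta_{I_o^c})$. The tuning, \eqref{range} and \eqref{eta} give
\[
\kappa\ge2,\qquad \varkappa\ge4\kappa/\tau_0,\qquad \eta\le8D/\tau_0,\qquad \eta t\le\kappa/\tau_0.
\]
If $\hat k\le s$, then $W(\hat k)\le p(s)$. If $\hat k>s$, then $W(\hat k)\le(\hat r+\eta b)/2$ by \eqref{low} and \eqref{dom}. In both cases, \eqref{basic} and \eqref{up} yield
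\begin{equation}\label{both}
\rho(\theta-\hat\theta)+\hat r/2\le(1+3\eta/2)b+(\kappa+2)p(s).
\end{equation}
Since $\kappa+2\le\varkappa$, we get $\hat r\le(2+3\eta)r(\theta)\le M_3r(\theta)$. This is the size relation.

Now let $\theta\in\Teb(t)$, so that $b\le tp(s)$. If $s=0$, then \eqref{both} gives $\hat\theta=\theta$. So assume $s\ge1$. As in \cite{BSV22}, we first show that the selected set is not much smaller than the oracle set. If $\hat k<s$, the definition of $I_o$, \eqref{basic} and \eqref{up} give
\begin{align*}
b+\varkappa\big(p(s)-p(\hat k)\big)&\le\rho(\theta_{\hat I^c})\le\rho(\theta-\hat\theta)\\
&\le b+(\kappa+2+\eta t)p(s)\le b+\tfrac12\varkappa p(s).
\end{align*}
Thus $p(s)/2\le p(\hat k)\le(\hat k/s)^\beta p(s)$. With $u=\max\{\hat k,s\}$, we therefore have $\hat k\ge2^{-1/\beta}u>0$ in all cases.

It remains to check that the signal cannot cancel the noise which determines the radius. Apply \eqref{shift} with $j=Ku$. Here $j\ge L\hat k$, $j\ge2s$ and $2j\le n/4$, so
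\[
X^*_{L\hat k}\ge X_j^*\ge\frac{p(2j)}{2jD}-\frac{2tp(u)}{\tau_0j}
\ge\frac{p(u)}{2j}\Big(\frac{(2K)^\beta}D-\frac{4t}{\tau_0}\Big)\ge\frac{p(s)}{2Ku}.
\]
Consequently, $\hat r=\kappa\hat kX^*_{L\hat k}\ge2^{-1/\beta}p(s)/K$. By \eqref{both}, $\rho(\theta-\hat\theta)\le M_2\hat r$ with
\[
M_2=2^{1/\beta}K\big((1+3\eta/2)t+\kappa+2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We absorb a random sparse signal into the noise, a device also used for the lower bounds of \cite{CCNT21}. The exponents come from giving this signal truncated Pareto magnitudes.

Fix $T\ge1$ and put $\pi=c/2$. Take the following independent variables. Let $U_i$ be uniform on $[-\tau,1-\tau]$, let $B_i$ be Bernoulli with mean $\pi$, and let $S_i$ be a sign equal to $-1$ with probability $\tau$. Let $Y_i\in[1,T]$ satisfy $\PP(Y_i\ge y)=y^{-a}$ for $y\in[1,T]$, so that $\E Y_i\le1/\beta$. Put
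\[
\zeta_i=B_iS_iY_i,\qquad X=\zeta+U.
\]
The data can be read as the signal $\zeta$ in the noise $U$, or as the signal $0$ in the noise $X$. We check that both noises are admissible.

We have $|U_i|\le1$ and $\PP(|U_i|\ge1/4)\ge1/2$. By the law of large numbers, $U$ is admissible with the profile $p(k)=k$.

If $B_i=1$, then $X_i$ has sign $S_i$ and $|X_i|\ge\tau_0Y_i$. Hence $\PP(X_i\le0)=\tau$ and $\tau_0|\zeta_i|\le|X_i|\le1+|\zeta_i|$. Also $\PP(|X_i|\ge1/4)\ge(1-\pi)/2>1/4$. By the Glivenko--Cantelli theorem, with probability tending to one, $X_k^*\ge1/4$ for $k\le n/4$ and
\[
\tfrac12\pi ny^{-a}\le\#\{i:|\zeta_i|\ge y\}\le2\pi ny^{-a}\qquad\text{for all }y\in[1,T].
\]
Let $w_k=\min\{T,\max\{1,(\pi n/k)^{1/a}\}\}$. The upper count gives $\zeta_k^*\le2w_k$. The lower count gives $\zeta_k^*\ge w_k/2$ whenever $w_k\ge2$. Therefore
\[
\tau_0w_k/4\le X_k^*\le3w_k,\qquad 1\le k\le n/4.
\]
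The sequence $k^{1/a}w_k$ is nondecreasing, so $\sum_{j\le k}w_j\le kw_k/\beta$. It follows that $X$ is admissible with the profile $p(k)=3kw_k/\beta$. This profile has $p(1)\le3T/\beta$.

Let $I=\{i:|\zeta_i|=T\}$. In probability,
\begin{equation}\label{lln}
|I|/n\to\pi T^{-a},\qquad |\zeta|/|I|\to T^a\E Y_1\le T^a/\beta.
\end{equation}
Moreover, $\zeta$ has at most $N$ nonzero coordinates with probability tending to one.

(i) Apply the hypothesis to both readings of $X$. With probability at least $1/3-o(1)$,
\[
\tau_0|\tilde\theta|\le\rho(-\tilde\theta)\le3MT/\beta
\quad\text{and}\quad
\rho(\zeta-\tilde\theta)\le(1+\eps)\rho(\zeta_{I^c})+M|I|.
\]
Since $\rho(\zeta)\le\rho(\zeta-\tilde\theta)+|\tilde\theta|$, on this event
\[
\tau_0T|I|\le\rho(\zeta_I)\le\eps|\zeta|+M|I|+3MT/(\beta\tau_0).
\]
Divide by $|I|$ and use \eqref{lln}. This gives $M\ge\tau_0T-\eps T^a/\beta$ for every $T\ge1$. Letting $T\to\infty$ excludes $\eps=0$. For $\eps>0$, take $T=(\beta\tau_0/(2\eps))^{1/(a-1)}$.

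(ii) Choose $T$ with $\varkappa/\tau_0<T<(\beta t)^{1/a}$. For the signal $\zeta$ and the profile $p(k)=k$, the oracle criterion is a sum over coordinates. If $\zeta$ has at most $N$ nonzero coordinates, every oracle set therefore contains $\{i:\rho(\zeta_i)>\varkappa\}$, and hence contains $I$. By \eqref{lln}, with probability tending to one,
\[
\rho(\zeta_{I_o^c})\le|\zeta|\le t|I|\le t|I_o|.
\]
That is, $\zeta\in\Teb(t)$. For the other noise, $0\in\Teb(t)$ and $r(0)=0$.

Suppose that the balls exist. Then, with probability at least $1/4-o(1)$, the ball contains both $\zeta$ and $0$, and $\tilde r\le3MT/\beta$. On this event $\tau_0|\zeta|\le2\tilde r\le6MT/\beta$. This contradicts \eqref{lln}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(i) We use the standard comparison of order statistics with quantiles; cf.\ \cite{LT19}. Let $1\le j\le n/4$. The number of $i$ with $|\xi_i|\ge q(2j)$ has mean at least $2j$. The number with $|\xi_i|>q(j/4)$ has mean at most $j/4$. Chernoff's bound and a union bound over $j$-subsets give, respectively,
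\[
\PP\big(\xi_j^*<q(2j)\big)\le e^{-j/4},\qquad
\PP\big(\xi_j^*>q(j/4)\big)\le\frac{(j/4)^j}{j!}\le e^{-j/4}.
\]
Let $J$ be the largest $j\le n/4$ for which one of these events occurs, with $J=0$ if there is none. Then
\begin{equation}\label{J}
\PP(J\ge j)\le10e^{-j/4},\qquad j\ge1.
\end{equation}
For $1\le k\le n/4$ and $k\le u\le n/2$, Condition C3 and $\sum_{j\le k}j^{-1/a}\le k^\beta/\beta$ give
\begin{equation}\label{WJ}
W(k)\le J\xi_1^*+\sum_{j=1}^kq(j/4)\le J\xi_1^*+\frac{D_0}\beta\Big(\frac{4u}k\Big)^{1/a}kq(u).
\end{equation}

Choose an integer $j_0$ with $10e^{-j_0/4}\le\delta/2$, and let $n\ge4j_0$. With probability at least $1-\delta$, we have $J<j_0$ and $\xi_1^*\le q(\delta/2)$. Note that $q(\delta/2)\le2D_0kq(k)/\delta$. So on this event, for $1\le k\le n/4$,
\[
W(k)\le C_0kq(k),\qquad \xi_k^*\ge q(2\max\{k,j_0\})\ge\frac{q(k)}{2D_0j_0},
\]
where $C_0=2D_0j_0/\delta+4D_0/\beta$. The profile $p(k)=C_0k^\beta\max_{1\le j\le k}j^{1/a}q(j)$ lies between $C_0kq(k)$ and $C_0D_0kq(k)$. Hence Condition C2 holds with $D=2C_0D_0^2j_0$.

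(ii) By scaling, let $\sigma=1$. Put $\mu(k)=\E W_Z(k)$. We first show that $\mu$ has a growth property that does not depend on the correlations.

Let $2k\le n$, and let $Z',Z''$ be independent copies of $Z$. Let $G',G''$ index their $k$ largest absolute coordinates, with ties broken by index. The vector $u$ with coordinates
\[
u_i=\operatorname{sign}(Z_i')1\{i\in G'\setminus G''\}+\operatorname{sign}(Z_i'')1\{i\in G''\setminus G'\}
\]
has entries in $\{0,\pm1\}$, at most $2k$ of them nonzero. Changing the sign of either copy preserves the joint law and the sets $G',G''$. So the cross terms in $\E\langle u,Z'+Z''\rangle$ vanish, and
\begin{align*}
\sqrt2\,\mu(2k)&\ge\E\langle u,Z'+Z''\rangle
=2\sum_i\E\big[|Z_i'|1\{i\in G'\}\big]\big(1-\PP(i\in G'')\big)\\
&\ge2(\mu(k)-k).
\end{align*}
The last step uses $\E|Z_i'|\le1$ and $\sum_i\PP(i\in G'')=k$. Thus the increasing function $h(k)=\mu(k)+3k$ satisfies
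\begin{equation}\label{growth}
h(2k)\ge\sqrt2\,h(k).
\end{equation}

Next we compare $W$ with $h$ for all $k$ simultaneously. The variable $W_Z(k)/k$ is a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration \cite[Theorem 5.6]{BLM13}, it deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$. Both $W_Z(k)/k$ and $\mu(k)/k$ are nonincreasing in $k$.

For each integer $l\ge0$, the set $\{k:l\le\mu(k)/k<l+1\}$ is an interval. If it is nonempty, apply concentration at its two endpoints with $y=x+l/10$. Choose $x=x(\delta)>0$ so that $4\sum_{l\ge0}e^{-(x+l/10)^2/2}\le\delta/2$. By monotonicity, with probability at least $1-\delta/2$,
\[
|W_Z(k)-\mu(k)|\le\mu(k)/10+(x+1)k\qquad\text{for all }k\in[n].
\]
On this event $|W(k)-h(k)|\le h(k)/10+gk$, where $g=x+4+|z_\tau|$. In particular, $W(k)\le gh(k)$. For $k\le n/4$, \eqref{growth} also gives
\[
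k\xi_k^*\ge W(2k)-W(k)\ge(0.9\sqrt2-1.1)h(k)-3gk\ge h(k)/6-3gk.
\]

Finally, $\PP(|\xi_i|<\delta/4)\le\delta/4$ for each $i$. By Markov's inequality, with probability at least $1-\delta/2$, we have $\xi_k^*\ge\delta/4$ for all $k\le n/2$. On the intersection of the two events, $h(k)\le(6+72g/\delta)k\xi_k^*$ for $k\le n/4$.

Define the profile $p(k)=g\sqrt k\max_{1\le j\le k}h(j)/\sqrt j$. Iterating \eqref{growth} shows that $h(k)\ge\sqrt{k/(2j)}\,h(j)$ for $j\le k$, so $gh\le p\le\sqrt2\,gh$. Condition C2 follows with $D=\sqrt2\,g(6+72g/\delta)$. The stated bounds on $p$ follow from
\[
k\,\E|Z_1|\le\mu(k)\le ky+n\,\E(|Z_1|-y)_+\le k(y+1),\qquad y=\sqrt{2\log(en/k)}.
\]

(iii) Again let $\sigma=1$. Independent sub-Gaussian noise satisfies Condition C1 \cite[Section 2]{BSV22}. By \eqref{union}, $W\le A\pG$ with probability $1-O(n^{-m})$. The function $A\pG$ is a profile for $a=2$. Put $j_0=\lceil4m\log n\rceil$. By \eqref{J}, with probability at least $1-10n^{-m}$, we have $\xi_k^*\ge q(2\max\{k,j_0\})$ for all $k\le n/4$. Since $q(u)$ is of order $\log^{1/2}(en/u)$, for large $n$ this is at least a constant multiple of $\log^{1/2}(en/k)$.
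\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $J$ be as in \eqref{J}. Consider any $L\ge2$, $N\le n/(8L)$ and $\kappa\ge D_0(16L)^{1/a}/\beta$. The stated tuning satisfies these requirements.

If $k\le J$, then $W(k)\le J\xi_1^*$. If $J<k\le N$, then $\xi^*_{2Lk}\ge q(4Lk)$, and \eqref{WJ} with $u=4Lk$ gives $W(k)\le J\xi_1^*+\kappa k\xi^*_{2Lk}$. Thus $\Delta(\xi)\le J\xi_1^*$.

For $0<u\le1$,
\[
\PP\big(\xi_1^*>D_0u^{-1/a}q(1)\big)\le\PP\big(\xi_1^*>q(u)\big)\le u.
\]
So the moment of $\xi_1^*/q(1)$ of order $(1+a)/2$ is bounded in terms of $a,D_0$. By H\"older's inequality and \eqref{J}, $\E J\xi_1^*\le C(a,D_0)q(1)$. Using $q(1)\le D_0kq(k)$ and \eqref{WJ} with $u=k$, we obtain
\begin{equation}\label{EW}
\E W(k)+\E\Delta(\xi)\le C'(a,D_0)\,kq(k),\qquad 1\le k\le N.
\end{equation}
Take expectations in \eqref{main}, and recall that $2\eta\le\eps$ and $\kappa+2\le M_1\eps^{-1/(a-1)}$. This proves both upper bounds.

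For the lower bound we use a sparse product prior, in the manner of \cite{DJ94}. It suffices to bound the $\ell_1$-risk. Let $f$ be the noise density and put $y=q(s)$, so that $\PP(|\xi_1|>y)=s/n$. The tuning implies $s\le\tau_0n/2$.

Since $q(s/2)\le2D_0y$, we have $\PP(y<|\xi_1|\le2D_0y)\ge s/(2n)$. Hence $f(x_0)\ge f_0:=s/(8nD_0y)$ for some $x_0$ with $|x_0|>y$. After a reflection, which preserves $\tau_0$ and the $\ell_1$-risk, we may assume $x_0>y$. Also, $\PP(-y\le\xi_1\le0)\ge\tau_0-s/n\ge s/n$, so $f\ge f_0$ at some point of $[-y,0]$. By unimodality, $f\ge f_0$ on $[0,y]$.

Put $\pi=s/(192D_0n)$. Let the $\theta_i$ be iid, equal to $0$ with probability $1-\pi$ and uniform on $[-y,2y]$ otherwise. For $x\in[0,y]$ we have $(1-\pi)f(x)\ge\pi/(3y)$. So, given $X_i=x$, the value $0$ has posterior probability at least $1/2$ and is a posterior median. The Bayes $\ell_1$-risk per coordinate is therefore at least
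\[
\frac\pi{3y}\int_0^y\!\int_{-y}^{2y}|w|f(x-w)\,dw\,dx
\ge\frac\pi{3y}\int_{-y}^yf(z)\int_0^y|x-z|\,dx\,dz\ge\frac{\pi y}{24}.
\]

Let $\tilde\theta$ have maximal $\ell_1$-risk $R$ over $\ell_0[s]$. Let $\bar\theta$ be an $\ell_1$-nearest point to $\tilde\theta$ in $\ell_0[s]\cap[-2y,2y]^n$, and let $V$ be the number of nonzero $\theta_i$. If $V\le s$, then $|\theta-\bar\theta|\le2|\theta-\tilde\theta|$. If $V>s$, then $|\theta-\bar\theta|\le4yV\le4yV(V-1)/s$. Consequently,
\[
\frac{n\pi y}{24}\le2R+\frac{4y(n\pi)^2}s\le2R+\frac{n\pi y}{48}.
\]
Thus $R\ge n\pi y/96$, which is a constant multiple of $sq(s)/D_0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem_l2}]
Fix $I$ with $1\le s=|I|\le N$. Put $b=\|\theta_{I^c}\|^2$, $V(k)=\sum_{j\le k}(\xi_j^*)^2$ and $\hat p(k)=\kappa k(X^*_{2k})^2$. The definition of $\hat I$ gives
\[
\|X_{I\setminus\hat I}\|^2\le\|X_{\hat I\setminus I}\|^2+\hat p(s)-\hat p(\hat k)\le2b+2V(\hat k)+\hat p(s)-\hat p(\hat k).
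\]
Therefore
\[
\|\theta-X_{\hat I}\|^2\le b+V(\hat k)+\|\theta_{I\setminus\hat I}\|^2\le5b+2V(s)+2\hat p(s)+5V(\hat k)-2\hat p(\hat k).
\]
The counting arguments for \eqref{up} and \eqref{shift} give $\hat p(s)\le2\kappa(V(s)+b)$, and $\kappa k(\xi^*_{4k})^2\le2\hat p(k)+2\kappa b$ for $k>s$. Treating the cases $\hat k\le s$ and $\hat k>s$ as before, we get
\[
\|\theta-X_{\hat I}\|^2\le(7+6\kappa)\big(b+V(s)\big)+5\max_{1\le k\le N}\Big(V(k)-\frac\kappa5k(\xi^*_{4k})^2\Big)_+.
\]
The variables $\xi_i^2$ satisfy Condition C3 with $a/2$, $D_0^2$ and $q^2$ in place of $a$, $D_0$ and $q$. The bound \eqref{EW} uses only that condition. Applying it to the $\xi_i^2$, with $L=2$ and with $\kappa/5$ in place of $\kappa$, completes the proof.
\end{proof}

\end{document}
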